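# How Many Subjects Reveal the Common Behavior of a Heterogeneous Population?

Claude

*Autonomous unpublished manuscript*

## Abstract

Group studies in neuroscience and physiology look for statistical structure that all subjects share. Zhitnikov, Mulayoff and Michaeli (2018) modeled each subject as a common component plus noise with an unknown, subject-specific distribution. They showed that infinitely many subjects reveal the common covariance. In this paper, we determine how accurately it can be recovered from $m$ subjects in high dimension $d$, including the leading constant. We describe the diversity of a population by two numbers $L$ and $\beta$, and prove that the minimax squared error per dimension is asymptotic to $\beta+L/(4m)$. A semidefinite program with no tuning parameters attains it. If each subject is noise-free along one unknown random direction, this estimator needs $O(d)$ subjects, whereas the earlier one can need exponentially many. In that setting we also find the exact worst-case minimax error for $m\sim\gamma d^2$, which is given by Gardner's perceptron formula. The dual variables of the program yield an estimator of the entire common distribution that does not require symmetric noise.

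## 1. Introduction

A group study is useful to the extent that it separates what its subjects share from what is particular to each of them. Averaging does not achieve this, because subject-specific covariances are positive semidefinite and do not cancel. Zhitnikov et al. (2018) proposed to exploit the diversity of the subjects instead. They estimate the common covariance one eigenvector at a time, each time using the subject with the smallest variance. They prove consistency when every direction is almost noise-free with positive probability. They also propose a density estimator, whose phase is justified only for symmetric noise.

Consistency, however, does not say whether a study is large enough. Their fMRI analysis has 458 subjects in dimension 39, and covering all directions takes a number of subjects exponential in the dimension. We know of no rate or lower bound for this model, and of no guarantee for its density problem. Other approaches to deconvolution with unknown noise need paired measurements (Kotlarski, 1967), symmetric noise (Delaigle & Hall, 2016), or noise with independent blocks (Gassiat et al., 2022).

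In this paper we show that the directions need not be covered, and we identify the best possible accuracy. Theorem 1 gives the sharp minimax risk when the noise covariances are independent draws from an unknown law. Theorem 2 follows the worst-case minimax error all the way to exact recovery. Both lower bounds apply to all estimators, and one algorithm attains both. Theorem 3 transfers the guarantees to the full distribution.

Several ingredients are borrowed. Our program is the dual of quantum state exclusion (Bandyopadhyay et al., 2014), and its optimality conditions go back to Yuen et al. (1975). Its trace criterion resembles minimum trace factor analysis (Saunderson et al., 2012). The proof of Theorem 1 uses a version of the square-root measurement (Hausladen & Wootters, 1994) and the van Trees argument (Gill & Levit, 1995). The proof of Theorem 2 adapts the Gaussian comparison developed for ellipsoid fitting by Bandeira & Maillard (2025), its treatment of low-rank parts by Misiakiewicz & Wen (2026), and the multistage correction of Kim & Roche (1998).

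## 2. Problem formulation

Subject $j\in\{1,\dots,m\}$ is represented by $x_j=u+v_j\in\mathbb R^d$, where $u$ and $v_j$ are independent and centered. Its covariance is
$$\Sigma_j=\Sigma_u+V_j,\qquad 0\preceq V_j\preceq I .$$
The upper bound only fixes the scale, which our algorithms do not need to know. As in (Zhitnikov et al., 2018), the covariances or distributions of the subjects are given. Outside Section 3.3, the $V_j$ are independent copies of a random matrix $V$ with unknown law.

**Definition.** The law of $V$ is *$(L,\beta)$-diverse* if there is a random matrix $C$, defined jointly with $V$, such that
$$0\preceq C\preceq LI,\qquad \mathbb EC=I,\qquad \mathbb E\operatorname{tr}(CV)\le\beta d. \tag{1}$$

The matrix $C$ is not observed. It marks quiet directions of a subject, $\beta$ bounds the average noise along them, and $L$ measures their scarcity. For example, if $Vq=0$ for a uniformly random unit vector $q$, then $C=d\,qq^T$ gives $(L,\beta)=(d,0)$.

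To be well defined, the common component must be taken as large as possible. Diversity is a quantitative form of this convention (see the proof in the Supplementary).

**Proposition 1.** *The matrix $\Sigma_u$ has maximal trace among all symmetric $S$ with $S\preceq\Sigma_u+V$ almost surely if and only if, for every $\beta>0$, the law of $V$ is $(L,\beta)$-diverse for some finite $L$.*

The assumptions of Zhitnikov et al. force $S\preceq\Sigma_u$ for every such $S$, so they are a special case.

Below, $\|\cdot\|$ is the Euclidean or operator norm, $N=d(d+1)/2$, and $c$ is a positive constant that may change between occurrences. We write w.h.p. for "with probability tending to one".

## 3. Common covariance estimation

Every subject supplies a matrix upper bound on $\Sigma_u$. Together, these bounds can determine the variance along a direction in which no subject is quiet. We therefore impose them simultaneously.

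> **Algorithm 1: Common covariance estimation**
>
> **Input:** $\Sigma_1,\dots,\Sigma_m$.
>
> **Output:** the symmetric matrix $\hat\Sigma$ that maximizes $\operatorname{tr}S$ subject to $S\preceq\Sigma_j$ for all $j$.

We denote the error by $D=\hat\Sigma-\Sigma_u$. Note that $D\preceq V_j$ for all $j$.

### 3.1. Practical implementation

Algorithm 1 is a semidefinite program, with dual
$$\min\sum_j\operatorname{tr}(Y_j\Sigma_j)\quad\text{subject to}\quad Y_j\succeq0,\quad\sum_jY_j=I. \tag{2}$$
Both programs are strictly feasible. Hence both optima are attained, and optimal solutions satisfy $(\Sigma_j-\hat\Sigma)Y_j=0$. Thus $\hat\Sigma=\sum_j\Sigma_jY_j$ is unique, and is an average of the subjects with matrix weights.

**Lemma 1.** $\|D\|_F^2\le\operatorname{tr}D=\sum_j\operatorname{tr}(Y_jV_j)$.

*Proof.* Since $DY_j=V_jY_j$,
$$\|D\|_F^2=\sum_j\operatorname{tr}(DY_jD)=\sum_j\operatorname{tr}(Y_jV_j^2)\le\sum_j\operatorname{tr}(Y_jV_j)=\operatorname{tr}D.\qquad\blacksquare$$

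In practice the $\Sigma_j$ are estimated, say to within $\eta\le1$ in operator norm. This moves the optimal value by at most $\eta d$. Lemma 1, applied with common part $\Sigma_u-\eta I$ and noise bound $3I$, then bounds the squared error by $6\operatorname{tr}D+14\eta d$.

### 3.2. Minimax risk

Let
$$\mathcal R=\inf_T\ \sup\ \frac1d\,\mathbb E\|T(\Sigma_1,\dots,\Sigma_m)-\Sigma_u\|_F^2 ,$$
where $T$ ranges over Borel estimators and the supremum is over all $\Sigma_u\succeq0$ and all $(L,\beta)$-diverse laws. Put
$$s=\frac Lm,\qquad r=\beta+\frac{L}{4m}.$$

**Theorem 1 (Sharp minimax risk).**

*(a) For every $d$, every $(L,\beta)$-diverse law and every $m\ge L$, Algorithm 1 satisfies*
$$\frac1d\mathbb E\|D\|_F^2\le\frac1d\mathbb E\operatorname{tr}D\le r+c\,s(\sqrt s+\sqrt\beta),$$
*where $c$ is an absolute constant.*

*(b) Along any sequence of parameters with $r\to0$ and $r\min(L,d)\to\infty$,*
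$$\mathcal R=(1+o(1))\Big(\beta+\frac L{4m}\Big).$$

Algorithm 1 knows neither $L$ nor $\beta$, so it is optimal over all these classes at once. The lower bound persists if the full distributions of the subjects are given, since all variables can be taken Gaussian.

*Proof of (a).* Let $(V_j,C_j)$ be independent copies of $(V,C)$, and set
$$\bar C=\frac1m\sum_jC_j,\qquad X=\bar C-I,\qquad H=\frac1m\sum_jC_jV_j.$$
For $x\ge0$, define $f(x)=\max(x,\frac12)^{-1/2}-1$ and $h(x)=xf(x)^2+(1-2x)_+$. With $F=f(\bar C)$,
$$I=\frac1m\sum_j(I+F)C_j(I+F)+(I-2\bar C)_+ .$$
All the summands are positive semidefinite. Taking the trace against $D$ and using $D\preceq V_j\preceq I$ gives
$$\operatorname{tr}D\le\operatorname{tr}H+2\operatorname{tr}(FH)+\operatorname{tr}h(\bar C). \tag{3}$$
The first term has mean at most $\beta d$.

The independent centered matrices $X_j=(C_j-I)/m$ satisfy $\|X_j\|\le s$ and $\mathbb EX_j^2\preceq sI/m$. Expanding, and using $\operatorname{tr}(X_iX_jX_iX_j)\le\operatorname{tr}(X_i^2X_j^2)$, we get
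$$\mathbb E\operatorname{tr}X^2\le ds,\qquad\mathbb E\operatorname{tr}X^4\le ds^3+3ds^2\le4ds^2. \tag{4}$$
For $x\ge\frac12$ we have $h(x)=(1-\sqrt x)^2$, and $h$ is bounded on $[0,\frac12]$. Hence $h(x)\le\frac14(x-1)^2+c|x-1|^3$. By (4) and Cauchy–Schwarz, the last term of (3) has mean at most $ds/4+cds^{3/2}$.

For the middle term, Cauchy–Schwarz gives $|\mathbb E\operatorname{tr}(A^TCV)|\le\|A\|_F\sqrt{\beta d}$ for every fixed $A$. Thus $\|\mathbb EH\|_F^2\le\beta d$. Also,
$$\mathbb E\|H-\mathbb EH\|_F^2\le m^{-1}\mathbb E\operatorname{tr}(VC^2V)\le s\beta d.$$
Since $|f(x)+\frac12(x-1)|\le c(x-1)^2$ and $\mathbb EX=0$, (4) yields
$$2\,\mathbb E\operatorname{tr}(FH)=-\mathbb E\operatorname{tr}\big(X(H-\mathbb EH)\big)+\mathbb E\operatorname{tr}\big((2F+X)H\big)\le cds\sqrt\beta .\qquad\blacksquare$$

*Proof of (b).* The upper bound follows from (a). For the lower bound, note that $L,d\to\infty$. Passing to subsequences, we may assume that either $s=o(\beta)$ or $s\min(L,d)\to\infty$.

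Suppose that $s=o(\beta)$. For either choice of sign, let $V$ be
$$\frac1{1+\beta}\begin{pmatrix}\beta I&\pm\sqrt\beta I\\ \pm\sqrt\beta I&I\end{pmatrix}$$
or the same matrix with its diagonal blocks exchanged, with equal probabilities. Let $C$ be twice the projection onto the quieter block. If $d$ is odd, append a noise-free coordinate on which $C=1$. Both laws satisfy (1). Take $\Sigma_u$ to be $I$ minus the off-diagonal blocks of $V$. The data then have the same law for both signs, so $\mathcal R\ge(1-o(1))\beta$.

Suppose now that $s\min(L,d)\to\infty$. Fix $\epsilon\in(0,\frac14)$ and put
$$t=\frac{s}{4r},\qquad\sigma^2=\min\Big(\frac{r^2}\beta,\frac r\epsilon\Big),\qquad\delta=4\sigma,\qquad k=\Big\lceil\frac dL\Big\rceil,\qquad p=\frac d{kL}.$$
Then $\delta\to0$, and
$$(1-t)\sigma\le\sqrt\beta,\qquad\frac1{\sigma^2}+\frac{4t^2}s\le\frac{1+\epsilon}r. \tag{5}$$

*A family of populations.* Let $\mathcal K$ consist of the symmetric $\Theta$ with $\|\Theta\|\le\delta$ and $\|\Theta\|_F\le(1-\epsilon)\sigma\sqrt d$. For $\Theta\in\mathcal K$, write $\Omega=I+\Theta$ and $B=I+t\Theta$. Independently draw $b\sim\text{Bernoulli}(p)$ and a standard Gaussian $d\times k$ matrix $G$. Set $W=B^{-1}G$ and
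$$\Sigma_u=I-(1-\delta)\Omega^{-1},\qquad V=(1-\delta)\big[\Omega^{-1}-b\,W(W^T\Omega W)^{-1}W^T\big].$$
Then $\Sigma_u\succeq0$ and $0\preceq V\preceq I$.

Let $P$ project onto the range of $G$, and let $C=LbP$, so that $\mathbb EC=I$. When $b=1$ we have $V\Omega W=0$. This means that $VP=-VMP$, where $M=(1-t)\Theta B^{-1}$. Therefore
$$\mathbb E\operatorname{tr}(CV)=\mathbb E\operatorname{tr}(CMVM)\le\|M\|_F^2\le\beta d$$
by (5), as soon as $\delta\le\epsilon$. So each of these populations is $(L,\beta)$-diverse.

*A prior.* Let $\phi$ be the centered isotropic Gaussian density on symmetric matrices with $\mathbb E\|\Theta\|_F^2=(1-3\epsilon)^2\sigma^2d$. Take the prior $\pi\propto\chi^2\phi$, where $\chi(\Theta)=\min(1,\operatorname{dist}_F(\Theta,\mathcal K^c)/\sigma)$. Under $\phi$, w.h.p. $\|\Theta\|\le3\sigma$ and $\|\Theta\|_F\le(1-2\epsilon)\sigma\sqrt d$. Thus $\int\chi^2\phi\to1$. As $\chi$ is $\sigma^{-1}$-Lipschitz,
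$$\big(\mathbb E_\pi\|\nabla\log\pi\|_F^2\big)^{1/2}\le(1+o(1))\Big(\frac N{(1-3\epsilon)\sigma\sqrt d}+\frac2\sigma\Big).$$

*Information.* Let $\omega$ consist of all the $b_j$ and of those $W_j$ with $b_j=1$. Let $Q$ be the joint density of $(\Theta,\omega)$. The score of a column $B^{-1}g$ is the symmetric part of $t(I-gg^T)B^{-1}$. It is centered, with mean square at most $2Nt^2/(1-\delta)^2$. The expected number of columns is $mpk=d/s$. By (5),
$$\mathbb E\|\nabla_\Theta\log Q\|_F^2\le(1+o(1))\frac{N^2}{d}\cdot\frac{1+\epsilon}{(1-3\epsilon)^2\,r}. \tag{6}$$

*Integration by parts.* The observations are
$$\Sigma_j=I-(1-\delta)b_jW_j(W_j^T\Omega W_j)^{-1}W_j^T .$$
For fixed $\omega$, they do not change when $\Theta$ moves along the subspace
$$\mathcal N=\{A=A^T:\ W_j^TAW_j=0\text{ whenever }b_j=1\}.$$
Its expected codimension is at most $d(k+1)/(2s)$. This is $o(N)$, because $s\min(L,d)\to\infty$.

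Given an estimator $T$, project it onto the convex set of matrices $I-(1-\delta)M'$ with $(1+\delta)^{-1}I\preceq M'\preceq(1-\delta)^{-1}I$. Put $\hat\Theta=M'^{-1}-I$. Then $\hat\Theta$ is bounded, and $\|\hat\Theta-\Theta\|_F\le(1+o(1))\|T-\Sigma_u\|_F$.

For fixed $\omega$, the density $Q$ is Lipschitz and compactly supported in $\Theta$, and $\hat\Theta$ is constant on translates of $\mathcal N$. Integrating by parts on each translate gives
$$\mathbb E\big\langle\hat\Theta-\Theta,\ \operatorname{Proj}_{\mathcal N}\nabla_\Theta\log Q\big\rangle=\mathbb E\dim\mathcal N=(1-o(1))N.$$
Cauchy–Schwarz and (6) imply $\mathcal R\ge(1-o(1))(1-3\epsilon)^2r/(1+\epsilon)$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

### 3.3. From approximate to exact recovery

For $(L,\beta)=(d,0)$, Theorem 1 gives a Frobenius error of $d/(2\sqrt m)$ throughout $d\ll m\ll d^2$. We next examine the end of this range.

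Let $q=(q_1,\dots,q_m)$ be independent uniform unit vectors, unknown to the estimator. Subject $j$ is noise-free along $q_j$, and its noise is otherwise arbitrary. The worst-case error of $T$ is
$$\mathcal E(T;q)=\sup\big\{\|T(\Sigma_1,\dots,\Sigma_m)-\Sigma_u\|_F:\ \Sigma_u\succeq0,\ \ 0\preceq V_j\preceq I,\ \ V_jq_j=0\big\}.$$
Let $Z$ be standard normal. For $\gamma<1$, define $\rho=\rho(\gamma)>0$ by
$$\gamma\,\mathbb E\big(2\rho+\sqrt2Z\big)_+^2=1, \tag{7}$$
and set $\rho=0$ for $\gamma\ge1$. For $\gamma\le1$, $\sqrt2\rho$ is the optimal margin of a spherical perceptron with $2\gamma$ random patterns per dimension (Gardner, 1988).

**Theorem 2 (Exact worst-case error).** *If $d\to\infty$ and $m/d^2\to\gamma\in(0,\infty)$, then*
$$\lim\ \inf_T\mathbb E\,\mathcal E(T;q)^2=\lim\mathbb E\,\mathcal E(\hat\Sigma;q)^2=\rho(\gamma)^2 .$$
*If $\gamma>1$, then moreover $\mathcal E(\hat\Sigma;q)=0$ w.h.p.*

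In contrast to Theorem 1, the lower bound here lets each $V_j$ depend on all of $q$.

To prove the theorem, write $q_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian, and let $\zeta_j(A)=g_j^TAg_j-\operatorname{tr}A$. Let $\zeta$ be a fresh copy of $\zeta_1$, independent of $Z$. We use two lemmas, proved in the Supplementary.

**Lemma 2.** *Fix $K,\epsilon>0$. W.h.p. the following holds for all $A=S+F$ with $S,F$ symmetric, $SF=0$, $\operatorname{rank}S\le\sqrt d$, and $|\operatorname{tr}A|,\|S\|_F,\|F\|_F,d^{1/4}\|F\|\le K$. If $g_j^TAg_j\le0$ for all $j$, then*
$$\big\|\big(\operatorname{tr}A+\zeta(S)+\sqrt2\|F\|_FZ\big)_+\big\|_{L^2}\le\|F\|_F/\sqrt\gamma+\epsilon .$$

**Lemma 3.** *Let $\gamma<1$ and $0<\Delta<2\rho$. There are $c_0>0$ and $\eta=o(1)$ such that w.h.p. some symmetric $A$ and symmetric orthogonal $O$ satisfy $OAO=-A$, $\|A\|_F\ge\Delta$, $\|A\|\le\eta$, and, for all $j$,*
$$\|Aq_j\|^2\le-q_j^TAq_j,\qquad|q_j^TOq_j|\le1-c_0 .$$

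*Proof of Theorem 2. Upper bound.* Apply (3) with $C_j=d\,q_jq_j^T$, so that $H=0$. This gives $\operatorname{tr}D\le c\operatorname{tr}X^2$ for every admissible noise. By (4), $\mathbb E(\operatorname{tr}X^2)^2\le4d^4/m^2=O(1)$. By uniform integrability and Lemma 1, it suffices to prove the following for each fixed $K$: w.h.p. every error matrix with $\operatorname{tr}D\le K$ satisfies $\operatorname{tr}D\le\rho^2+o(1)$.

Split $D=S+F_0$ spectrally, with $S$ carrying the $\lfloor\sqrt d\rfloor$ eigenvalues of largest modulus. Then $\|F_0\|\le\sqrt Kd^{-1/4}$. Evaluating $D\preceq I-q_jq_j^T$ at the vector $(I+F_0)g_j$ gives
$$g_j^T(D+2F_0^2+F_0^3)g_j\le g_j^TF_0^2g_j .$$
So Lemma 2 applies to $A=S+F$, where $F=F_0+F_0^2+F_0^3$. With $\nu=\|F\|_F$, we have $\operatorname{tr}A=\operatorname{tr}D+\nu^2+o(1)$. Jensen's inequality removes $\zeta(S)$, and the definition of $\rho$ gives
$$\mathbb E(\operatorname{tr}A+\sqrt2\nu Z)_+^2\le\nu^2/\gamma+o(1)\le\mathbb E(2\rho\nu+\sqrt2\nu Z)_+^2+o(1).$$
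The derivative of $\mu\mapsto\mathbb E(\mu+\sqrt2\nu Z)_+^2$ is at least $2\mu$. Hence $\operatorname{tr}A\le2\rho\nu+o(1)$, and
$$\operatorname{tr}D\le2\rho\nu-\nu^2+o(1)\le\rho^2+o(1).$$

*Exactness.* Let $\gamma>1$ and suppose that $D\ne0$. Then $\operatorname{tr}D>0$ and $g_j^TDg_j\le0$. The traceless part of $D$ is therefore nonzero and satisfies the same constraints. Normalize it to unit Frobenius norm and split it spectrally as $S+F$, as above.

Lemma 2 and Jensen give $\|F\|_F\le\|F\|_F/\sqrt\gamma+o(1)$, so $\|F\|_F=o(1)$ and $\|S\|_F\to1$. The lemma then gives $\|\zeta(S)_+\|_{L^2}=o(1)$. This is impossible, since $\mathbb E\zeta(S)_+=\frac12\mathbb E|\zeta(S)|\ge c\|S\|_F$ by fact (i) in the Supplementary.

*Lower bound.* Let $\gamma<1$ and take $A,O$ from Lemma 3. We build two mirror-image populations that produce the same data.

Fix $j$ and put $q_j'=Oq_j$. Since $AO$ is antisymmetric, $q_j^TAq_j'=0$. Also $q_j'^TAq_j'\ge\|Aq_j'\|^2$. Write each vector uniquely as $x=aq_j+bq_j'+y$ with $y\perp q_j,q_j'$, and define $V_j$ by
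$$x^TV_jx=(bq_j'+y)^TA(bq_j'+y)-\tfrac12y^TAy+(1+\eta)\|y\|^2 .$$
This form does not involve $a$, so $V_jq_j=0$. It is at least $\|bAq_j'+y\|^2$, so $V_j\succeq0$. Since $b^2\le\|x\|^2/c_0$, we have $\|V_j\|\le1+(3+c_0^{-1})\eta=:1/\lambda$. Finally, $Ox=bq_j+aq_j'+Oy$, so
$$x^T(V_j-OV_jO)x=(bq_j'+y)^TA(bq_j'+y)+(aq_j+y)^TA(aq_j+y)-y^TAy=x^TAx .$$

Thus the common covariance $I$ with noises $\lambda V_j$ yields the same data as the common covariance $I+\lambda A$ with noises $\lambda OV_jO$. The first population is admissible for $q$, and the second for $Oq$. Conjugating both by any orthogonal $U$, we obtain for every estimator
$$\mathcal E(T;Uq)+\mathcal E(T;UOq)\ge\lambda\Delta .$$
Average over a Haar distributed $U$, with $q$ fixed. Since $UO$ is also Haar distributed, $\mathbb E_U\mathcal E(T;Uq)\ge\lambda\Delta/2$. This holds w.h.p. over $q$, and $Uq$ has the same law as $q$. Hence $\mathbb E\,\mathcal E(T;q)\ge\Delta/2-o(1)$, uniformly in $T$. Apply Jensen's inequality and let $\Delta\uparrow2\rho$. ∎

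## 4. Common density function estimation

The weights $Y_j$ are computed from second moments, but they suppress the noise at all orders. Let $\varphi_z$ denote the characteristic function of $z$, and let $\psi_z=\nabla\varphi_z/\varphi_z$. Since $\psi_{x_j}=\psi_u+\psi_{v_j}$, we can average these vector fields with the weights $Y_j$ and then integrate, in the spirit of Kotlarski's identity.

> **Algorithm 2: Common density estimation**
>
> **Input:** the distributions of $x_1,\dots,x_m$.
>
> Solve (2), and set
> $$\hat\varphi(t)=\varphi_{x_1}(t)\exp\int_0^1\sum_jt^TY_j\big[\psi_{x_j}(\tau t)-\psi_{x_1}(\tau t)\big]\,d\tau .$$
> **Output:** $\hat\varphi$, or its inverse Fourier transform over a ball of frequencies.

**Theorem 3 (Recovery of the distribution).** *Fix $t$. Assume that $|\varphi_{v_j}(\tau t)|\ge a>0$ for all $j$ and all $\tau\in[0,1]$, and that $\varphi_u(\tau t)\ne0$ for almost every such $\tau$. Then*
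$$\hat\varphi(t)=\varphi_u(t)e^{z},\qquad|z|\le a^{-1}\|t\|\sqrt{\operatorname{tr}D}.$$

*Proof.* For almost every $\tau$, the bracket equals $\psi_{v_j}(\tau t)-\psi_{v_1}(\tau t)$. Also, $\sum_jY_j=I$ and $\exp\int_0^1t^T\psi_{v_1}(\tau t)d\tau=\varphi_{v_1}(t)$. So the identity holds with $z=\int_0^1\sum_jt^TY_j\psi_{v_j}(\tau t)d\tau$. Now
$$|t^TY_j\nabla\varphi_{v_j}(\tau t)|\le\mathbb E|t^TY_jv_j|\le(t^TY_jt)^{1/2}\big(\operatorname{tr}Y_jV_j\big)^{1/2}.$$
Sum over $j$, and apply Cauchy–Schwarz and Lemma 1. ∎

Theorem 1(a) therefore gives a rate for $\hat\varphi$. Under the convention of Proposition 1 alone, $\operatorname{tr}D$ decreases to zero almost surely as $m\to\infty$. So $\hat\varphi(t)$ is consistent whenever the hypotheses above hold with $a$ independent of $m$, even for asymmetric noise.

In the setting of Theorem 2 with $\gamma>1$, w.h.p. $\hat\varphi=\varphi_u$ near the origin, whatever the noise distributions are. This recovers exactly any law that is determined by its moments. If the $\varphi_{x_j}$ have no zeros, then $\hat\varphi=\varphi_u$ everywhere. For $\gamma<1$, the mirror populations rule out such a guarantee for any method, even with Gaussian data.

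## 5. Examples

### 5.1. Randomly oriented noise

Consider the $d$-dimensional analogue of the first simulation in (Zhitnikov et al., 2018). The smallest eigenvalue $\lambda_{\min}$ of $V$ is uniform on $[0,\frac12]$, and its eigenvector $q$ is uniform and independent of $\lambda_{\min}$. The choice $C=(d/p)\,qq^T\mathbf 1\{\lambda_{\min}\le p/2\}$ gives $(L,\beta)=(d/p,p/4)$. With $p=\sqrt{d/m}$, the squared error per dimension is at most $(\frac12+o(1))\sqrt{d/m}$ as $m/d\to\infty$.

### 5.2. Rank-deficient noise

If the projection $P$ onto $\ker V$ satisfies $\mathbb EP=\theta I$, then $(L,\beta)=(1/\theta,0)$. The squared error per dimension is $O(1/(\theta m))$, regardless of $d$. If only a fraction $p$ of the population follows this law and the rest has arbitrary bounded noise, then $m$ is replaced by $pm$.

### 5.3. Comparison with the sequential estimator

Let $\Sigma_u=I$ and $V_j=I-q_jq_j^T$, with independent uniform $q_j$. This population satisfies the assumptions of Zhitnikov et al., and Algorithm 1 has squared error $O(d/m)$ per dimension for $m\ge d$.

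**Proposition 2.** *There is $c_1>0$ such that, for $m\le e^{c_1d}$, their estimator w.h.p. has squared error at least $1/64$ per dimension.*

*Proof.* Let $\Pi_l$ project onto the orthogonal complement of the first $l-1$ estimated eigenvectors, and put $\mu_l=\max_j\|\Pi_lq_j\|^2$. The $l$th estimated eigenvalue is $2-\mu_l$. If $\mu_l>0$, its eigenvector is parallel to $\Pi_lq_j$ for a maximizing $j$. The sequence $\mu_l$ is nonincreasing.

If $\mu_{\lfloor3d/4\rfloor}>\frac34$, there is a list of $\lfloor3d/4\rfloor$ distinct $q_j$, each at squared distance more than $\frac34$ from the span of its predecessors. For a fixed list, each position beyond $d/2+1$ has this property with conditional probability at most $e^{-cd}$. A union bound over at most $m^d$ lists excludes the event w.h.p. when $c_1$ is small. So at least $d/4$ eigenvalues are wrong by at least $\frac14$. ∎

## 6. Conclusion

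We determined the minimax error of common covariance estimation, with its constant, and showed that one semidefinite program attains it. Its dual solution also recovers the common distribution. Two questions remain open. One is the optimal dependence on the number of samples per subject. The other is the exact risk at $m\asymp d^2$ when the noise covariances are independent, for which Theorem 2 gives only an upper bound.

## Supplementary Material

### A. Proof of Proposition 1

If (1) holds and $A\preceq V$ almost surely, then $\operatorname{tr}A=\mathbb E\operatorname{tr}(CA)\le\beta d$. Letting $\beta\to0$ proves the "if" direction.

Conversely, take a finite $\epsilon$-net $\{V^{(i)}\}$ of the support of $V$, in operator norm. If $A\preceq V^{(i)}$ for all $i$, then $A-\epsilon I\preceq V$ almost surely, so $\operatorname{tr}A\le\epsilon d$. By the duality in Section 3.1, there are $Y_i\succeq0$ with $\sum_iY_i=I$ and $\sum_i\operatorname{tr}(Y_iV^{(i)})\le\epsilon d$. The events $E_i=\{\|V-V^{(i)}\|\le\epsilon\}$ have positive probability. So $C=\sum_iY_i\mathbf 1_{E_i}/\mathbb P(E_i)$ satisfies (1) with $\beta=2\epsilon$ and a finite $L$. ∎

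### B. Gaussian comparison

From now on $m/d^2\to\gamma$, and constants may depend on the fixed parameters. Let $\Gamma,\Gamma_1,\dots,\Gamma_m$ be independent standard Gaussian vectors in the space of symmetric matrices. The process $\zeta_j'(F)=\sqrt2\langle\Gamma_j,F\rangle$ has the same covariance as $\zeta_j(F)$. We use three known facts.

**(i)** On polynomials of bounded degree in Gaussian variables, the $L^1$, $L^2$ and $L^4$ norms are equivalent, with dimension-free constants (Janson, 1997, Chapter 5).

**(ii)** Let $M\ge N$ independent vectors in $\mathbb R^N$ have one-dimensional marginals with $\psi_1$ norm at most $K$, where $K\ge1$. Suppose that their largest length exceeds $K\sqrt N$ with probability at most $e^{-\sqrt N}$. Then, with probability at least $1-2e^{-c\sqrt N}$, their empirical second moment matrix is within $cK^2\sqrt{N/M}$ of its mean in operator norm (Adamczak et al., 2011, Theorem 1). Applying this to $\max(m,N)$ copies of $gg^T-I$ shows that w.h.p.
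$$\sum_j\zeta_j(A)^2\le cm\|A\|_F^2\quad\text{for all symmetric }A. \tag{8}$$
The same holds for $\zeta'$.

**(iii)** Let $\mathcal F$ be compact, $\xi\in\mathbb R^m$ fixed, and $z\in\mathbb R^m$ standard Gaussian and independent of $\Gamma$. Put $\Phi=\min_{F\in\mathcal F}\|(\xi+\zeta'(F))_+\|$ and
$$\Phi_0=\min_{F\in\mathcal F}\ \max_{y\ge0,\ \|y\|\le1}\ \Big[\big\langle y,\xi+\sqrt2\|F\|_Fz\big\rangle+\sqrt2\|y\|\langle\Gamma,F\rangle\Big].$$
Then $\mathbb P(\Phi<\tau)\le2\mathbb P(\Phi_0\le\tau)$ for all $\tau$. If $\mathcal F$ is convex, also $\mathbb P(\Phi>\tau)\le2\mathbb P(\Phi_0\ge\tau)$. This is Gordon's min-max theorem in the form of Thrampoulidis et al. (2015).

**Lemma 4.** *Let $\mathcal F$ be a set of at most $e^{Km}$ symmetric matrices with $\|F\|_F,d^{1/4}\|F\|\le K$. Let the $\xi_j$ be i.i.d. with $\mathbb E\xi_j^4\le K$, and independent of all the $\zeta_j(F)$ and $\zeta_j'(F)$, $F\in\mathcal F$. Put*
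$$\Lambda=\min_{F\in\mathcal F}\frac1m\sum_j\ell_j(F),\qquad\ell_j(F)=(\xi_j+\zeta_j(F))_+^2,$$
*and define $\Lambda'$ likewise with $\zeta'$. Then $\mathbb E\Lambda-\mathbb E\Lambda'\to0$, uniformly for fixed $K$, and $\mathbb P(\Lambda\le\mathbb E\Lambda-\epsilon)\le e^{-c\epsilon^2m}$.*

*Proof.* For fixed $b>0$, the soft minimum $-(bm)^{-1}\log\sum_Fe^{-b\sum_j\ell_j(F)}$ is within $K/b$ of $\Lambda$. Replace $\zeta_j$ by $\zeta_j'$ one index at a time. Given the other indices, the expected change is $(bm)^{-1}(\mathbb E\log U-\mathbb E\log U')$. Here $U=\int e^{-b\ell_j(F)}d\varpi(F)$ for a probability measure $\varpi$ on $\mathcal F$ determined by the other indices, and $U'$ is its analogue. It suffices to show that $\mathbb E\log U-\mathbb E\log U'\to0$ uniformly, and then let $b\to\infty$.

Fix $n$ and take any sequence of $n$-tuples $F_1,\dots,F_n$. Pass to a subsequence along which their Gram matrix and the law of $\xi_j$ converge. A fixed linear combination of the $\zeta_j(F_i)$ has the form $\sum_l\lambda_l(Z_l^2-1)$ with $\max_l|\lambda_l|\to0$, so it is asymptotically normal. Thus $(\xi_j,\zeta_j(F_1),\dots,\zeta_j(F_n))$ and its primed version have the same limit law. It follows that $\mathbb EU^n-\mathbb EU'^n\to0$ uniformly.

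By Jensen, $0\le-\log U\le b\int\ell_j\,d\varpi$. So $\log U$ has bounded second moment, and likewise $\log U'$. Truncating the logarithm and approximating it by polynomials on $[0,1]$ proves the first claim.

For the second, let $\Lambda_j$ be the minimum with the $j$th term omitted, attained at $F_j$. Then $0\le m(\Lambda-\Lambda_j)\le\ell_j(F_j)$, and $F_j$ is independent of the $j$th term. Write $\mathbb E_j$ for conditioning on the first $j$ terms. The Doob increments of $m\Lambda$ are $R_j-\mathbb E_{j-1}R_j$, where $R_j=m\mathbb E_j(\Lambda-\Lambda_j)\ge0$ and $\mathbb E_{j-1}R_j^2\le c$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb E_{j-1}e^{-\theta(R_j-\mathbb E_{j-1}R_j)}\le e^{c\theta^2}\qquad(\theta\ge0).$$
Chernoff's bound finishes the proof. ∎

### C. Proof of Lemma 2

Fix a small $\delta>0$. Consider pairs $(S,\Pi)$, where $\Pi$ is a projection of rank at most $\sqrt d$ and $S$ is symmetric with $\Pi S=S$ and $\|S\|_F\le K$. Discretizing eigenvectors and eigenvalues gives a $\delta$-net of these pairs, in Frobenius norm, of size $\exp O(d^{3/2}\log d)=e^{o(m)}$.

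Take $(S',\Pi')$ in the net and $\mu,\nu\in\delta\mathbb Z\cap[-K,K]$. Let $\mathcal F$ be a $\delta$-net, of size $e^{O(m)}$, of
$$\{F:\ \Pi'F=0,\ \|F\|_F=\nu,\ \|F\|\le Kd^{-1/4}\},$$
provided this set is nonempty. The variable $\xi_j=\mu+\zeta_j(S')$ depends only on $\Pi'g_j$, and the $\zeta_j(F)$ depend only on $(I-\Pi')g_j$. So Lemma 4 applies. Put
$$a=\|(\xi_1+\sqrt2\nu Z)_+\|_{L^2}-\nu/\sqrt\gamma .$$

In (iii), applied conditionally on $\xi$, we have $\Phi_0\ge\|(\xi+\sqrt2\nu z)_+\|-\sqrt2\nu\|\Gamma\|_F$. Also $2\|\Gamma\|_F^2/m\to1/\gamma$. By Chebyshev's inequality, $\sqrt{\Lambda'}\ge a-o(1)$ w.h.p., so $\mathbb E\Lambda'\ge a_+^2-o(1)$ uniformly. Lemma 4 gives $\Lambda\ge a_+^2-\delta^2$ with probability at least $1-e^{-cm}$. By a union bound, w.h.p. this holds for all $(S',\Pi',\mu,\nu)$ simultaneously.

Now take $A=S+F$ as in the lemma, and let $\Pi$ project onto the range of $S$. Choose $(S',\Pi',\mu)$ within $\delta$ of $(S,\Pi,\operatorname{tr}A)$. Since $F\Pi=0$, the matrix $(I-\Pi')F(I-\Pi')$ is within $2K\delta$ of $F$. Shrink it so that its Frobenius norm $\nu$ lies on the grid, and pick a nearest $F'\in\mathcal F$.

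The constraints $g_j^TAg_j\le0$ imply
$$(\xi_j+\zeta_j(F'))_+\le\delta+|\zeta_j(S'+F'-A)|.$$
So $\sqrt\Lambda=O(\delta)$ by (8), and hence $a_+=O(\delta)$. Finally, $a$ is Lipschitz in $(\mu,S',\nu)$, so taking $\delta$ small proves the lemma. ∎

### D. Proof of Lemma 3

By (7), we can choose $\mu>\Delta$ and $\epsilon>0$ so that $\gamma_0=\gamma/(1-2\epsilon)^2$ satisfies $\gamma_0\mathbb E(\mu+\sqrt2Z)_+^2<1$. We build $A$ as a block diagonal matrix, so that $g_j^T(A+A^2)g_j$ is a sum over blocks. Our goal is to make this sum nonpositive for every $j$.

*The main block.* Work in the first $d_0=\lfloor(1-2\epsilon)d\rfloor$ coordinates. Apply (iii) with $\xi_j=\mu$ and with $\mathcal F$ the Frobenius unit ball. W.h.p. $\|(\mu+\sqrt2z)_+\|<\sqrt2\|\Gamma\|_F$, and then the choice $F=-\Gamma/\|\Gamma\|_F$ shows that $\Phi_0=0$. Letting $\tau\downarrow0$ gives $\Phi=0$ w.h.p.

Thus the convex set $\{F:\mu+\zeta_j'(F)\le0\text{ for all }j\}$ w.h.p. meets the unit ball. Its point of least norm then remains in the set when scaled up to unit norm. By rotation invariance in $\mathbb R^N$, the direction of that point is uniform, so it is distributed as a normalized GOE matrix.

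Let $\mathcal O$ be the orthogonal conjugacy class of the diagonal matrix of semicircle quantiles at levels $(i-\frac12)/d_0$, scaled to unit Frobenius norm. Its elements have spectrum symmetric about zero and operator norm $O(d^{-1/2})$. By Wigner's law and convergence of second moments, a normalized GOE matrix is w.h.p. within Frobenius distance $o(1)$ of $\mathcal O$.

Apply Lemma 4 to a $\delta$-net of $\mathcal O$, with $\xi_j=\mu$. By (8) for $\zeta'$, we have $\Lambda'\le c\delta^2$ w.h.p. As $\Lambda'$ has bounded second moment, $\mathbb E\Lambda\le c\delta^2+o(1)$. Since $\delta$ is arbitrary, some data-dependent $F\in\mathcal O$ satisfies $\sum_j(\mu+\zeta_j(F))_+^2=o(d^2)$ in probability.

Put $A_0=\Delta F$ and $\kappa=\Delta(\mu-\Delta)>0$. Then
$$g_j^T(A_0+A_0^2)g_j\le w_j-\kappa,\qquad w_j=\Delta(\mu+\zeta_j(F))_++\Delta^2|\zeta_j(F^2)|. \tag{9}$$
As $\|F^2\|_F\to0$, (8) shows that the deficits $w_j$ satisfy $\|w\|^2=o(d^2)$ in probability.

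*Correction blocks.* For $t=1,\dots,t_*=\lceil3\log_2d\rceil$, let $n=\lfloor\epsilon d/(4t^2)\rfloor$ and $\kappa_t=\kappa/(4t^2)$. Stage $t$ uses $2n$ fresh coordinates, in which we write $g_j=(a_j,b_j)$. In total the stages use fewer than $\epsilon d$ coordinates. Given the current deficits $w$, set
$$B=-\frac1{2n^2}\sum_iw_ia_ib_i^T,\qquad A_t=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad e_j=w_j+g_j^T(A_t+A_t^2)g_j .$$
The new deficits are $w_j'=(e_j-\kappa_t)_+$. By (9) and induction, the sum over blocks $0,\dots,t$ is at most
$$w_j'-\kappa+\sum_{i\le t}\kappa_i\le w_j'-\kappa/2. \tag{10}$$

Condition on the earlier coordinates, put $\theta=\|w\|/n$, and suppose that $\theta\le1$. We have
$$e_j=w_j\Big(1-\frac{\|a_j\|^2\|b_j\|^2}{n^2}\Big)-\frac1{n^2}\sum_{i\ne j}w_i\langle a_i,a_j\rangle\langle b_i,b_j\rangle+\|A_tg_j\|^2 .$$
The first two terms have $L^2$ norms at most $cw_j/\sqrt n$ and $\theta$. The third has mean at most $c(\theta^2+w_j^2/n)\le c(\theta+w_j\theta)$. By (i),
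$$\|e_j\|_{L^4}\le c\big(\theta+w_j(\theta+n^{-1/2})\big).$$
Use $w_j'^2\le e_j^4/\kappa_t^2$ when $w_j(\theta+n^{-1/2})\le\theta$, and $w_j'^2\le e_j^2$ otherwise. This gives
$$\mathbb E\|w'\|^2\le cm\theta^4/\kappa_t^2+c\|w\|^2(\theta^2+1/n).$$
Let $y_t=\|w\|^2/d^2$ at the start of stage $t$. Since $\theta^2\le ct^4y_t$, we obtain
$$\mathbb E[y_{t+1}\mid\text{past}]\le c\,t^{12}y_t(y_t+1/d).$$

Choose $\delta=o(1)$ such that $y_1\le\delta/2$ w.h.p. If $y_t\le\delta2^{-t}$, then $\theta\le1$, and Markov's inequality bounds the conditional probability of $y_{t+1}>\delta2^{-t-1}$ by $ct^{12}(\delta2^{-t}+1/d)$. These bounds sum to $o(1)$ over $t\le t_*$. So w.h.p. the final deficits satisfy $\|w'\|^2\le\delta/d$, and (10) is negative for every $j$.

Moreover, as long as $y_t\le\delta2^{-t}$,
$$\mathbb E[\|A_t\|_F^2\mid\text{past}]=\theta^2/2\le c\delta t^42^{-t}.$$
Hence $\sum_{t\ge1}\|A_t\|_F^2=o(1)$ in probability.

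*The reflection.* Set $A=0$ on the remaining coordinates, of which there are at least $\epsilon d$. Then $\|A\|_F\ge\Delta$ and, w.h.p., $\|A\|=o(1)$.

On the main block, let $O$ exchange the eigenvectors of opposite eigenvalues and fix any null eigenvector. On each correction block, let $O=\operatorname{diag}(I,-I)$. On the remaining coordinates, let $O$ be diagonal with signs split as evenly as possible. Then $O$ is symmetric and orthogonal, and $OAO=-A$. By chi-square concentration, w.h.p. every $q_j$ has squared length at least $\epsilon/4$ in each half of the remaining coordinates. Therefore $|q_j^TOq_j|\le1-\epsilon/2$ for all $j$. ∎
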